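# Matrix–Vector Lower Bounds for Stationary Points of Mahalanobis Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahalanobis hard thresholding (MHT) projects a vector $w$ onto the $k$-sparse vectors in the norm of a positive semi-definite matrix $A$. Yuan and Li (2020) proved that stationary points of this problem are nearly non-expansive when $k$ is large enough. They compute one in $\tilde{\mathcal O}(k\kappa)$ iterations of Hard Thresholding Pursuit, where $\kappa$ is the $(2k)$-sparse condition number of $A$, and ask whether the factor $k$ can be removed.

We show that no algorithm that accesses $A$ through matrix–vector products can remove it. Whenever $k\ge\kappa$ and $\kappa$ exceeds a large constant, every randomized algorithm needs

$$\Omega(k\kappa)$$

adaptive rounds to find a stationary point. This holds in polynomial dimension, even if each round contains polynomially many products with arbitrary dense vectors. The main tool is a random perturbation with tiny entries that hides sparse structure from dense queries and keeps $A$ positive definite. A deterministic method with $\mathcal O(k\kappa)$ products matches the bound. In contrast, for $\bar k$-sparse targets with $k\ge(1+12\kappa^2)\bar k$, the near non-expansion inequality itself can be reached with $\tilde{\mathcal O}(\sqrt{k/\bar k})$ products when the optimal residual is nonzero.

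**Keywords:** hard thresholding pursuit, Mahalanobis distance, query complexity, lower bounds.

## 1. Introduction

For $w\in\mathbb R^p$ and $A\succeq0$, the MHT operator of Yuan and Li (2020) returns a solution of

$$\min_{\|u\|_0\le k}\ f(u):=\tfrac12\|u-w\|_A^2. \tag{1}$$

Let $L=\lambda_{\max}(A,2k)$ and $\mu=\lambda_{\min}(A,2k)>0$ be the extreme $(2k)$-sparse eigenvalues of $A$, and let $\kappa=L/\mu$. Since (1) is NP-hard, one usually settles for a stationary point. Write $\tau(u)$ for the $k$-th largest magnitude of an entry of $u$. For $\alpha\ge1$, we call a $k$-sparse vector $u$ *$\alpha$-stationary* if

$$[A(u-w)]_{\mathrm{supp}(u)}=0,\qquad \|A(u-w)\|_\infty\le\alpha L\,\tau(u). \tag{2}$$

This is the stationarity notion of Beck and Eldar (2013). Global minimizers are $1$-stationary. The case $\alpha=2$ describes the fixed points of Hard Thresholding Pursuit (HTP) with step size $1/(2L)$. It is condition (6) of Yuan and Li (2020), whose analysis takes the support to have size $k$.

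Their Theorem 5 states that HTP reaches such a point in $\tilde{\mathcal O}(k\kappa)$ iterations, and that for $k\ge(1+12\kappa^2)\bar k$ the point satisfies

$$\|u-\bar w\|_A^2\le\Big(1+6\kappa\sqrt{\tfrac{3\bar k}{k-\bar k}}\Big)\|w-\bar w\|_A^2\quad\text{for all $\bar k$-sparse }\bar w. \tag{3}$$

Their Remark 6 notes that this iteration count is $k$ times the usual one for sparse estimation, and leaves its improvement open. We consider the question for all algorithms at once:

*How many products with $A$, and how many adaptive rounds of them, are needed to find a point satisfying (2)?*

In our model the algorithm knows $w,k,L$ and $\mu$. In each *round* it submits up to $Q$ arbitrary vectors $x$ and receives the exact products $Ax$. It may use randomness and unlimited computation. For least squares, where $A$ is the sample covariance matrix, a product is equivalent to a gradient evaluation.

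### 1.1. Motivation

A slow instance for HTP would not answer the question, because a quadratic objective allows many other methods. Dense queries give access to Krylov subspaces and spectral filters, and random queries can locate the large entries of a matrix without following any path of iterates.

The same features obstruct the usual lower bound techniques. For general convex functions one hides information in regions that the algorithm does not visit. A quadratic has the same Hessian everywhere, so a single dense query touches all of it. Adding a Gaussian symmetric matrix large enough to drown the answer destroys positive semi-definiteness, and the instance is then no longer an MHT problem.

There is a second difficulty. The algorithm may return *any* stationary point, so the instance must exclude spurious ones on all supports.

### 1.2. Main results

Our main result is Theorem 5. Fix $\alpha\ge1$, and let $k\ge\kappa\ge C_\alpha$ for a large constant $C_\alpha$. There is a distribution of positive definite instances, in dimension polynomial in $k$ and $Q$, on which every algorithm with at most

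$$c_\alpha\,k\kappa\quad\text{rounds}$$

finds an $\alpha$-stationary point with probability at most $1/k$. The restriction $k\ge\kappa$ is implied by the hypothesis of (3). On these instances the logarithm hidden in the $\tilde{\mathcal O}(k\kappa)$ bound is only $\mathcal O(\log(kQ))$.

Two shorter results complete the picture. Proposition 7 gives $\mathcal O(k\kappa)$ products for each fixed $\alpha>1$. In the range above, the number of products and the number of rounds are therefore both $\Theta(k\kappa)$. Proposition 8 shows that, under the hypothesis of (3) and when $\min f>0$ in (1), an early stopping rule attains (3) with $\tilde{\mathcal O}(\sqrt{k/\bar k})$ products. This is $\tilde{\mathcal O}(\kappa)$ when $k\asymp\kappa^2\bar k$.

**Paper organization.** Section 2 discusses earlier work. Section 3 presents the masking lemma, the hard objective and the lower bound. Section 4 gives the two upper bounds, and Section 5 concludes. Complete proofs are in the appendices.

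## 2. Related Work

HTP is due to Foucart (2011). Bouchot et al. (2016) proved that it recovers a sparse vector in $\mathcal O(k)$ iterations under a restricted isometry condition. Bounds of order $k\kappa\log\kappa$ are known for orthogonal matching pursuit (Zhang, 2011) and for support recovery by HTP (Shen and Li, 2017). With relaxed sparsity, $\tilde{\mathcal O}(\kappa)$ iterations suffice to compete with the objective value of a sparser vector (Jain et al., 2014). All of these are upper bounds.

Negative results in this area mostly concern the size of the support. Liu and Barber (2020) and Axiotis and Sviridenko (2022) showed that iterative hard thresholding needs a sparsity relaxation of order $\kappa^2$. Under a small-set expansion hypothesis, Lin et al. (2026) ruled out relaxations of order $\kappa^{1-\gamma}$ in polynomial time. Those results do not bound the cost of (2). We know of no published query lower bound for (2).

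Hidden chains that are uncovered one link per round are standard in oracle complexity (Nemirovski, 1994; Woodworth and Srebro, 2016; Carmon et al., 2020), and our induction over rounds follows that pattern. Those works use non-quadratic objectives to defeat randomized algorithms. For quadratic problems, Simchowitz et al. (2018) and Braverman et al. (2020) obtained matrix–vector lower bounds from Gaussian and Wishart matrices. We borrow the adaptive decomposition of a Wishart matrix from the latter paper. We also use an isolation argument in the style of Mulmuley et al. (1987).

## 3. Query Complexity Analysis of MHT

We first show how to hide sparse structure from dense queries. We then construct the structure to be hidden.

### 3.1. A key lemma

Given $T\le p$ and $\varepsilon\in(0,1)$, put $d=\lceil800T^4/\varepsilon^2\rceil$. Let $U\in\mathbb R^{d\times p}$, $V\in\mathbb R^{(d-T-2)\times d}$ and $G\in\mathbb R^{p\times p}$ have independent standard Gaussian entries. Define

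$$W=\vartheta\Big(U^\top HU+\frac{G+G^\top}{\sqrt p}\Big),\qquad H=V^\top V. \tag{4}$$

By Gram–Schmidt orthogonalization and padding, we may assume that the queries of an algorithm are the orthonormal columns of a matrix $X\in\mathbb R^{p\times T}$.

**Lemma 1 (Masking)** *There are $\vartheta,\gamma>0$, with $1/\vartheta$ and $1/\gamma$ polynomial in $T$, $1/\varepsilon$ and $\log p$, such that the following hold.*

*(a) With probability at least $1-\varepsilon$, we have $\max_{i,j}|[W]_{ij}|\le\varepsilon$ and $W\succeq-\varepsilon I$.*

*(b) Let $A'$ and $\Delta$ be fixed symmetric matrices. For any deterministic algorithm with $T$ adaptive queries, the total variation distance between its transcripts on $A'+W$ and on $A'+\Delta+W$ is at most*

$$\varepsilon+\mathbb P\big(\|\Delta X\|_F+\sqrt p\,\|X^\top\Delta X\|_F>\gamma\big),$$

*where the probability refers to the run on $A'+W$.*

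**Proof** The term $U^\top HU$ absorbs the part of $\Delta X$ orthogonal to the queries, provided that $HUX$ is well conditioned. The small term involving $G$ absorbs the rest. See Appendix B.1. ■

**Remark 2** *The rank of $H$ is chosen to prevent an algorithm from filtering out the noise. The kernel of $H$ conceals $T+2$ rows of $U$, which keeps $UX$ well conditioned. Yet $T$ queries cannot distinguish $H$ from a Wishart matrix of full rank, which keeps $H$ well conditioned on the range of $UX$.*

### 3.2. A hard objective

Fix $\alpha\ge1$. Put $\nu=\lceil30\alpha\rceil$, $m=80\nu$ and $R=m^9$. Let $M=\kappa/105$, and assume $k\ge\kappa$ and $M\ge m^{30}$. Set

$$q=\lceil R^2k/M\rceil,\qquad \ell=\lfloor k/(8m)\rfloor,\qquad n=\lfloor k/(4qm^5)\rfloor.$$

Then $R^2\le q\le2R^2k/M$, and hence

$$n\ell\ge kM/(256m^{24}). \tag{5}$$

**Units.** The instance is a chain of *units* $t=1,\dots,N$, divided into $n$ stages. Each stage consists of $\ell$ relays, then one booster, then $q$ anchors. Unit $t$ has $m_t$ coordinates and a height $M_t$:

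| Unit | $m_t$ | $M_t$ |
|---|---|---|
| relay | $m$ | $m^3$ |
| booster | $m$ | $M$ |
| anchor | $m^5$ | $M$ |

In particular, $m\,m_{t+1}^2\le M_t$ for all $t<N$. Let $\sigma_t=(j-\frac{m_t+1}2)_{j=1}^{m_t}$, which is orthogonal to $\mathbf 1$.

**Placement.** Let $P\ge k^4$ be an integer. The index set $\{1,\dots,p_0\}$ is split into fixed *pools* of size $P^5$.

- Each coordinate of each unit occupies one index in a pool of its own.
- Stage $i$ has one further pool, its *sensor pool*. This pool contains a *class* $C_i$ of $P$ indices. The class contains $q$ distinct *sensors*, one for each anchor of the stage.
- Indices that are neither unit coordinates nor sensors are *decoys*.

There are at most $k^2$ pools. Let $\mathcal B$ be the union of the pools of boosters and anchors.

**Objective.** For $x\in\mathbb R^{p_0}$, let $x_{(t)}$ be its restriction to unit $t$, and let $y_t$ be its entry at the sensor of anchor $t$. Let $Z_i$ be the sum of $x$ over all relay pools of stage $i$. Let $Y_i$ and $\Lambda_i$ be the sums of $x/(qM)$ over the sensor pool of stage $i$ and over $C_i$, respectively. With $a_0=Y_0=1$ and $\Lambda_{n+1}=0$, define, for $t$ in stage $i$,

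$$a_t=\frac{\mathbf 1^\top x_{(t)}}{m_tM_t},\qquad h_t=m\,a_{t-1}+\mathbb 1[t\text{ is an anchor}]\,m^7\Lambda_{i+1},$$

$$v_t=x_{(t)}-M_ta_t\mathbf 1-h_t\sigma_t,\qquad r_i=Y_{i-1}-Y_i-\frac{Z_i}{Rk}.$$

The objective is the quadratic function

$$\begin{aligned}f_0(x)={}&\frac12\sum_t\big(\|v_t\|^2+m_tM_ta_t^2\big)+\frac12\sum_{\text{anchors }t}(y_t-Ma_t)^2+\frac12\sum_{\text{decoys }j}[x]_j^2\\&+\frac q2\sum_{i=2}^n\Lambda_i^2+\frac{Rk}2\sum_{i=1}^nr_i^2-\sum_{j\in\mathcal B}[x]_j.\end{aligned} \tag{6}$$

Denote its Hessian by $A_0$.

Informally, a unit with $a_t\approx1$ forces the next unit into the support. Relays can reach that value only in a stage where $r_i$ is large, which happens when the anchors of stage $i-1$ are present and those of stage $i$ are absent. Finished stages therefore release their relays, so the chain can be much longer than $k$. The term $\Lambda_{i+1}$ makes the anchors of a stage force those of the preceding stage. This leaves at most two active stages and rules out spurious stationary points. The classes keep that backward link from revealing the next stage.

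**Lemma 3** *For every placement, $\lambda_{\min}(A_0)\ge1/(6M)$ and $\lambda_{\max}(A_0,2k)\le14$.*

**Lemma 4** *Let $u$ be $k$-sparse and $g=\nabla f_0(u)$. Suppose that $|[g]_j|\le1/M$ on $\mathrm{supp}(u)$ and $\|g\|_\infty\le\nu\tau(u)$. Then $\mathrm{supp}(u)$ contains a coordinate of the last unit $N$.*

**Proof** See Appendices B.2 and B.3. ■

### 3.3. The lower bound

Let $u^*$ solve (1). The logarithm hidden in the iteration bound of Yuan and Li (2020) is $\log(\Delta^{(0)}/\Delta^{-*})$. Here $\Delta^{(0)}=f(0)-f(u^*)$, and $\Delta^{-*}$ is the objective gap between $u^*$ and the best $k$-sparse vector with a different support.

**Theorem 5 (Query lower bound for MHT)** *For every $\alpha\ge1$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $k\ge\kappa\ge C_\alpha$ and $Q\ge1$. There are a dimension $p\le(kQ)^{\mathcal O(1)}$, a fixed $w\in\mathbb R^p$, and a distribution on positive definite matrices $A$ such that:*

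*(i) every $A$ has $\lambda_{\max}(A,2k)=15$, $\lambda_{\min}(A,2k)=15/\kappa$ and $\Delta^{(0)}/\Delta^{-*}\le(kQ)^{\mathcal O(1)}$;*

*(ii) every randomized algorithm with at most $c_\alpha k\kappa$ rounds of $Q$ products outputs an $\alpha$-stationary point with probability at most $1/k$.*

**Proof** We place the chain at random and add the mask (4). By Lemma 1, a round uncovers at most one new relay. By Lemma 4, the algorithm must reach the end of the chain. See Appendix B.4. ■

**Remark 6** *An HTP iteration, including its debiasing step, can be carried out by reading $k$ columns of $A$ in one round. The theorem thus covers HTP with any step size rule, as well as momentum methods and preconditioners built from products with $A$. The constants are far from optimized: the proof gives $C_\alpha=105m^{30}$. The largest unrestricted eigenvalue of the hard matrices is large, which the hypotheses of Yuan and Li (2020) permit.*

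## 4. Implications

### 4.1. The exact order of the query complexity

Consider a single-swap method of the kind studied by Jain et al. (2011) and Beck and Eldar (2013). Start from $u=0$ and repeat the following while (2) fails:

1. Add to the support an index $j$ maximizing $|[A(u-w)]_j|$.
2. If $\|u\|_0=k$, drop an index of a smallest nonzero entry of $u$.
3. Minimize $f$ over the resulting index set.

**Proposition 7** *For $\alpha>1$, this method returns an $\alpha$-stationary point after at most $1+4k\kappa/(1-\alpha^{-2})$ products.*

**Proof** See Appendix C.1. ■

For fixed $\alpha>1$ and $k\ge\kappa\ge C_\alpha$, the worst-case complexity of (2) is therefore $\Theta(k\kappa)$. Randomization, dense queries and parallel queries together save at most a constant factor over reading one column at a time.

### 4.2. Near non-expansion without stationarity

Theorem 5 concerns the certificate (2). The conclusion (3) can be obtained more cheaply. Let $\mathcal H_k$ denote Euclidean hard thresholding and put $\rho=\bar k/k$. Starting from $u=0$, compute

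$$u^+=\mathcal H_k\big(u-A(u-w)/(2L)\big).$$

Return $u^+$ if $f(u)\le(1+\sqrt\rho/18)f(u^+)$. Otherwise replace $u$ by $u^+$ and repeat.

**Proposition 8** *Assume $k\ge(1+12\kappa^2)\bar k$ and $f(u^*)>0$. The method stops after at most $2+19\sqrt{k/\bar k}\,\log(f(0)/f(u^*))$ products. For every $\bar k$-sparse $\bar w$, its output satisfies*

$$\|u^+-\bar w\|_A^2\le\big(1+9\kappa\sqrt{\bar k/k}\big)\|w-\bar w\|_A^2,$$

*and hence satisfies (3).*

**Proof** See Appendix C.2. ■

## 5. Conclusions

When $k\ge\kappa$ and $\kappa$ is large, finding a fixed point of HTP with step size $1/(2L)$ for MHT costs $\Theta(k\kappa)$ matrix–vector products, and as many adaptive rounds. In this model the iteration bound of Yuan and Li (2020) can be improved only by its logarithmic factor, unless one gives up stationarity. We have not determined the complexity for $k\ll\kappa$, for small $\kappa$, or under a bound on the unrestricted condition number. Nor does our lower bound cover separate access to a factor of $A$, such as a design matrix.

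## Appendix A. Preliminaries and Technical Lemmas

**Notation.** We write $[x]_j$ for an entry of $x$, and $X_J$ for the rows of $X$ indexed by $J$. The smallest singular value is $s_{\min}$, the pseudoinverse of $X$ is $X^\dagger$, and TV is total variation distance.

If $\Xi$ is a $(j+2)\times j$ standard Gaussian matrix, the inverse Wishart formula gives $\mathbb E(\Xi^\top\Xi)^{-1}=I$. Markov's inequality for the trace yields

$$\mathbb P\big(\lambda_{\min}(\Xi^\top\Xi)<x\big)\le jx. \tag{7}$$

The next lemma is a standard Gaussian change of measure.

**Lemma 9** *Let $\omega$ be a standard Gaussian vector. A procedure observes a bounded number of scalars $o_s=\langle l_s,\omega\rangle+\lambda\delta_s$, where $l_s$, $\delta_s$ and the decision to stop depend only on earlier observations. Suppose that for every observation sequence there is $\omega^*$ with $\|\omega^*\|\le\eta$ and $\langle l_s,\omega^*\rangle=\delta_s$ for all $s$. Then the laws of the observations for $\lambda=0$ and $\lambda=1$ are within TV distance $\eta/2$.*

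**Proof** Orthonormalize the $l_s$, applying the same linear operations to $o_s$ and $\delta_s$. If $l_s$ is a combination of earlier vectors, the existence of $\omega^*$ shows that $o_s$ is the same combination of earlier observations under both laws, so it can be discarded. Each remaining observation is conditionally $\mathcal N(\lambda\delta_s,1)$, and Bessel's inequality gives $\sum_s\delta_s^2\le\eta^2$. By the chain rule, the Kullback–Leibler divergence is at most $\eta^2/2$. Apply Pinsker's inequality. ■

**Lemma 10** *The transcripts of $T\le d$ adaptive queries to $d\times d$ standard Wishart matrices with $a$ and $a+b$ degrees of freedom are within TV distance $Tb/\sqrt{a-T}$, provided $a\ge T+3$.*

**Proof** We use the decomposition of Braverman et al. (2020). Let $H=V^\top V$, where $V$ has $a$ rows, and let the queries $c_1,c_2,\dots$ be orthonormal. Write $Vc_1=\varrho_1o$ with $\varrho_1=\|Vc_1\|$. Then

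$$H=(\varrho_1c_1+\zeta_1)(\varrho_1c_1+\zeta_1)^\top+V^\top(I-oo^\top)V.$$

Here $\varrho_1^2\sim\chi^2_a$, the vector $\zeta_1$ is standard Gaussian in $c_1^\perp$, and the last term is Wishart on $c_1^\perp$ with $a-1$ degrees of freedom. The three are independent. By induction, the transcript is generated from Gaussian vectors and independent variables $\varrho_s^2\sim\chi^2_{a-s+1}$, by a rule that does not involve $a$.

For $j\ge3$, the density of $\chi^2_j$ is unimodal and, by Stirling's formula, at most $j^{-1/2}$. A shift by $x$ therefore changes its law by at most $x/\sqrt j$ in TV. Adding an independent $\chi^2_b$ changes it by at most $b/\sqrt j$. Sum over the $T$ variables. ■

## Appendix B. Proofs of the Results in Section 3

### B.1. Proof of Lemma 1

**Part (a).** Each of the bounds

$$\|H\|\le3d^2/\varepsilon,\qquad \|G\|\le6\sqrt p/\varepsilon,\qquad \max_j\|U_{:,j}\|^2\le2d+3\log(3p/\varepsilon)$$

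fails with probability at most $\varepsilon/3$. The first two follow from Markov's inequality, since $\mathbb E\,\mathrm{tr}H\le d^2$ and $\mathbb E\|G\|\le2\sqrt p$. The third follows from the chi-squared tail bound. As $U^\top HU\succeq0$, an inverse polynomial $\vartheta$ gives (a).

**Part (b), conditioning of $HUX$.** Consider the run on $A'+W$.

First fix $H$ and $G$. Let $\Pi$ be the projection onto $\ker H$, which has dimension $T+2$. The matrix $W$ depends on $U$ only through $(I-\Pi)U$, so $X$ is independent of $\Pi U$. In an orthonormal basis of the kernel, $\Pi UX$ is thus a $(T+2)\times T$ standard Gaussian matrix. By (7), $s_{\min}(UX)^2\ge\varepsilon/(4T)$ except with probability $\varepsilon/4$.

Next fix $U$ and $G$ instead. The run is now an algorithm that makes the $T$ queries $UX$ to $H$. Its transcript determines whether some unit vector $c$ in the range of $UX$ has $\|Hc\|<\varepsilon/(4d)$. If $H$ had $d+2$ degrees of freedom, this event would have probability at most $\varepsilon/4$ by (7). By Lemma 10, its actual probability is larger by at most

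$$\frac{T(T+4)}{\sqrt{d-2T-2}}\le5T^2\sqrt{2/d}\le\frac\varepsilon4.$$

Put $\varsigma=\frac{\varepsilon}{4d}\sqrt{\frac\varepsilon{4T}}$. We have shown that

$$\mathbb P\big(s_{\min}(HUX)<\varsigma\big)\le3\varepsilon/4. \tag{8}$$

**Part (b), change of measure.** Set $\gamma=\varepsilon\vartheta\varsigma/2$. Fix $H$, and run the algorithm on $A'+\lambda\Delta+W$ with $\lambda\in\{0,1\}$. For each query $x$, record first $z=Ux$, and then the answer minus $A'x$, namely

$$\vartheta\Big(U^\top Hz+\frac{(G+G^\top)x}{\sqrt p}\Big)+\lambda\Delta x.$$

Given the earlier records, each of these is a linear measurement of $\omega=(U,G)$, with a shift in the second one only.

Stop before a query if including it would give $\|\Delta X\|_F+\sqrt p\|X^\top\Delta X\|_F>\gamma$. Also stop just after recording $z$ if the recorded vectors give $s_{\min}(HUX)<\varsigma$.

In the stopped run, let $X$ hold the queries for which $z$ was recorded. Let $X'$ hold those that were also answered, and let $Z'$ hold their recorded vectors $z$. Define

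$$U^{*\top}=\frac1\vartheta(I-XX^\top)\Delta X'(HZ')^\dagger,\qquad G^*=\frac{\sqrt p}{2\vartheta}XX^\top\Delta XX^\top.$$

Then $U^*X=0$ and

$$\vartheta\Big(U^{*\top}HZ'+\frac{(G^*+G^{*\top})X'}{\sqrt p}\Big)=\Delta X'.$$

Moreover, $\|(U^*,G^*)\|_F\le\gamma/(\vartheta\varsigma)=\varepsilon/2$. By Lemma 9, the two stopped runs are within TV distance $\varepsilon/4$.

The full runs are within that distance plus the probability of stopping when $\lambda=0$. Both stopping conditions persist when further queries are added. Averaging over $H$ and using (8) proves (b). ■

### B.2. Proof of Lemma 3

The form $x^\top A_0x$ is twice the sum of the squared terms in (6), evaluated with $a_0=Y_0=0$. We use three estimates:

$$m_tM_t^2a_t^2\le\|x_{(t)}\|^2,\qquad \|ma_{t-1}\sigma_t\|\le M_{t-1}|a_{t-1}|,\qquad \sum_{\text{anchors}}\|m^7\Lambda_{i+1}\sigma_t\|^2\le Mq\sum_{i\ge2}\Lambda_i^2.$$

They follow from the Cauchy–Schwarz inequality, $\|\sigma_t\|^2\le m_t^3$, $mm_t^2\le M_{t-1}$ and $m^{29}\le M$.

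For the lower bound, note that $\|x_{(t)}\|^2=m_tM_t^2a_t^2+\|v_t+h_t\sigma_t\|^2$ and $y_t^2\le2(y_t-Ma_t)^2+2M^2a_t^2$. Hence

$$\|x\|^2\le3\sum_t\|v_t\|^2+6M\sum_tm_tM_ta_t^2+3Mq\sum_{i\ge2}\Lambda_i^2+2\sum_{\text{anchors}}(y_t-Ma_t)^2+\sum_{\text{decoys}}[x]_j^2\le6M\,x^\top A_0x.$$

For the upper bound, let $x$ be a $(2k)$-sparse unit vector. Then $\sum_i Z_i^2\le2k$, and both $\sum_i Y_i^2$ and $\sum_i\Lambda_i^2$ are at most $2k/(qM)^2$. Since $qM\ge R^2k$, we get $Mq\sum_i\Lambda_i^2\le1$ and $Rk\sum_i r_i^2\le12/R^3+6/R\le1$. The three estimates give $\sum_t\|v_t\|^2\le9$ and $\sum_t m_tM_ta_t^2\le1$. The sensor and decoy terms together are at most $2$. The total is at most $14$. ■

### B.3. Proof of Lemma 4

All quantities of Section 3.2 are evaluated at $u$. Put $\tau=\tau(u)$, $\Gamma=\nu\tau$ and $\delta=\Gamma/m^5$.

**Step 1: the gradient.** For a unit $t$ in stage $i$, let $\rho_t=r_i$ if $t$ is a relay and $\rho_t=1$ otherwise. A decoy $j$ in a pool of unit $t$ has $[g]_j=[u]_j-\rho_t$. On the unit itself,

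$$g_{(t)}=v_t+(a_t-\rho_t-\beta_t)\mathbf 1,\qquad \beta_t=\frac{m\langle\sigma_{t+1},v_{t+1}\rangle}{m_tM_t}+\mathbb 1[t\text{ is an anchor}]\frac{y_t-Ma_t}{m_t}. \tag{9}$$

In the sensor pool of stage $i$, a decoy has $[g]_j=[u]_j+\phi_j$, and the sensor of anchor $t$ has $[g]_j=y_t-Ma_t+\phi_j$, where

$$\phi_j=\frac{Rk}{qM}(r_{i+1}-r_i)+\mathbb 1[i\ge2,\ j\in C_i]\Big(\frac{\Lambda_i}M-\frac{m^7}{qM}\sum_{\text{anchors }t'\text{ of stage }i-1}\langle\sigma_{t'},v_{t'}\rangle\Big). \tag{10}$$

Terms involving $v_{N+1}$ or $r_{n+1}$ are zero.

Every pool contains a decoy outside $\mathrm{supp}(u)$. In a sensor pool, there is one inside the class and one outside it. Therefore $|\rho_t|\le\Gamma$ and $|\phi_j|\le\Gamma$. In particular $\Gamma\ge1$, so $\|u\|_0=k$ and $1/M\le\delta$. It also follows that $|y_t-Ma_t|\le2\Gamma$ and that all decoy entries have magnitude at most $2\Gamma$.

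Since $v_t\perp\mathbf 1$, equation (9) shows that $v_t$ is $g_{(t)}$ minus its mean. We obtain, in this order,

$$\|v_t\|_\infty\le2\Gamma,\qquad|\langle\sigma_t,v_t\rangle|\le m_t^2\Gamma,\qquad|\beta_t|\le3\Gamma/m_t,\qquad|a_t|\le3\Gamma. \tag{11}$$

**Step 2: open and closed units.** Call a unit *closed* if $u$ vanishes on at most one of its coordinates, and *open* otherwise. On a closed unit, the mean of $g_{(t)}$ has magnitude at most $\Gamma/m_t+1/M$. Thus

$$t\text{ closed}\ \Longrightarrow\ |a_t-\rho_t|\le5\Gamma/m_t. \tag{12}$$

On an open unit, subtract two vanishing coordinates of $u_{(t)}=M_ta_t\mathbf 1+h_t\sigma_t+v_t$. Their entries in $\sigma_t$ differ by at least $1$, and their entries in $v_t$ differ by at most $2\Gamma$. This bounds $h_t$, and either vanishing coordinate then bounds $a_t$:

$$t\text{ open}\ \Longrightarrow\ |h_t|\le2\Gamma\ \text{ and }\ |a_t|\le(m_t+2)\Gamma/M_t. \tag{13}$$

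In particular, an open anchor has $|a_t|\le\Gamma/m^{18}$.

Let $\bar a_i$ be the average of $a_t$ over the anchors of stage $i$. By Step 1,

$$|Y_i-\bar a_i|,\ |\Lambda_i-\bar a_i|\le\frac{2\Gamma(q+k)}{qM}\le\frac{4\Gamma}{m^{18}}. \tag{14}$$

Let $\chi_i$ be the fraction of closed anchors in stage $i$, and put $\chi_0=1$. By (12)–(14), both $Y_i$ and $\Lambda_i$ are within $6\delta$ of $\chi_i$. By (11), entries in relay pools have magnitude at most $4m^3\Gamma$, so $|Z_i|/(Rk)\le\delta$. Hence

$$|r_i-(\chi_{i-1}-\chi_i)|\le13\delta. \tag{15}$$

If stage $i<n$ has an open anchor, then (11) and (13) give $m^7|\Lambda_{i+1}|\le(3m+2)\Gamma$, so $|\Lambda_{i+1}|\le\delta$. That is,

$$\chi_i<1\ \Longrightarrow\ \chi_{i+1}\le7\delta. \tag{16}$$

Call stage $i$ *quiet* if $|r_i|\le20\delta$. All but at most two stages are quiet. If $7\delta\ge1$, this is immediate from (15). If $7\delta<1$, then (16) shows that the sequence $(\chi_i)$ consists of ones, then at most one arbitrary term, then terms at most $7\delta$. Again (15) applies.

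**Step 3: quiet stages have few nonzero relay entries.** Let $t_0,\dots,t_1$ be the relays of a quiet stage $i$, and let $\xi$ be the restriction of $u$ to their coordinates. Put $E=\sum_{t=t_0}^{t_1}(\|v_t\|^2+m^4a_t^2)$. Multiplying (9) by $u_{(t)}$ and telescoping gives

$$\sum_{t=t_0}^{t_1}\langle g_{(t)},u_{(t)}\rangle=E-r_i\mathbf 1^\top\xi+ma_{t_0-1}\langle\sigma_{t_0},v_{t_0}\rangle-ma_{t_1}\langle\sigma_{t_1+1},v_{t_1+1}\rangle.$$

The left side is at most $\delta\|\xi\|_1$. Unit $t_1+1$ is a booster and has size $m$, so (11) yields $E\le21\delta\|\xi\|_1+6m^3\Gamma^2$.

Also $\|u_{(t)}\|^2\le m^7a_t^2+2\|v_t\|^2+2m^5a_{t-1}^2$ for each relay. Summing,

$$\|\xi\|^2\le2m^3E+m^6\Gamma^2\le42m^3\delta\|\xi\|_1+13m^6\Gamma^2.$$

Every nonzero entry of $u$ has magnitude at least $\tau$, so $\tau\|\xi\|_1\le\|\xi\|^2$. Since $42m^3\delta\le\tau/2$, we get $\|\xi\|^2\le26m^6\nu^2\tau^2$. Therefore $\|\xi\|_0\le m^8$.

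**Step 4: $\tau\le2$.** Suppose that $\tau>2$. From (10), (11) and $|\Lambda_i|\le2\Gamma$,

$$|\phi_j|\le2\Gamma/R+(2+m^{17})\Gamma/M\le\delta.$$

By (15), $|\rho_t|\le1+13\delta$. A decoy in the support would thus have magnitude at most $1+14\delta\le1+\tau/2<\tau$, which is impossible. So the support contains only unit coordinates and sensors. Steps 2 and 3 give

$$k\le2\ell m+n\big(m^8+m+q(m^5+1)\big)\le2\ell m+2nqm^5\le3k/4,$$

a contradiction.

**Step 5: propagation.** We now have $\Gamma\le m/40$. By (12), closed units satisfy $a_t\ge\rho_t-1/8$. Every anchor therefore has $a_t\ge-\Gamma/m^{18}$, and (14) gives $m^7\Lambda_{i+1}\ge-\Gamma$. If $a_{t-1}\ge1/4$, then $h_t\ge m/4-\Gamma>2\Gamma$. By (13),

$$a_{t-1}\ge1/4\ \Longrightarrow\ t\text{ is closed and }a_t\ge\rho_t-1/8. \tag{17}$$

We prove by induction that $\chi_i\ge1/2$ and that the last unit of stage $i$ is closed, with $a_t\ge7/8$. The conventions $\chi_0=a_0=1$ start the induction.

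Suppose that $\chi_i<1/2$. By (16), either $\chi_{i-1}=1$ or $\chi_i\le7\delta$. In both cases (15) gives $r_i\ge1/2-20\delta\ge3/8$. Then (17) closes every unit of stage $i$ in turn, so $\chi_i=1$, a contradiction.

Hence $\chi_i\ge1/2$. Some anchor of stage $i$ is then closed, and (17) closes all later anchors of that stage. This completes the induction, and unit $N$ is closed. ■

### B.4. Proof of Theorem 5

**Step 1: the distribution.** Fix the coordinates of unit 1 and the class $C_1$. Choose all other unit coordinates and classes independently and uniformly in their pools. Choose the sensors uniformly in their classes.

Group the units into consecutive *levels* $1,\dots,S$, where $S=n(\ell+2)\le k^2$. Each relay and each booster is a level. The anchors of stage $i$ together form one level. We assign to that level also their sensors and, if $i<n$, the class $C_{i+1}$.

Let $W$ be an independent mask in dimension $p_0$, with $T=QS$ and $\varepsilon=k^{-4}$. Put $D=(q+2)T/\varepsilon$, and choose $P\ge\max\{k^4,T\}$ with

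$$34k^3D/\sqrt P\le\gamma. \tag{18}$$

Since $p_0\le k^2P^5$ and $1/\gamma$ is polylogarithmic in $p_0$, some $P\le(kQ)^{\mathcal O(1)}$ works.

The vector $b=-\nabla f_0(0)$ does not depend on the random choices, and $\|b\|_\infty\le m^2$. With $F=\lceil M^2\|b\|^2/\varepsilon^2\rceil$, define

$$A=\begin{pmatrix}A_0+W&\frac MF\,b\mathbf 1^\top\\[2pt]\frac MF\,\mathbf 1b^\top&I_F\end{pmatrix}\oplus\mathrm{diag}(15,\,15/\kappa),\qquad w=(0,\ \mathbf 1_F/M,\ 0,\ 0).$$

Then $Aw=(b,\mathbf 1_F/M,0,0)$. The off-diagonal block is deterministic and has norm at most $\varepsilon$. A product with $A$ can be simulated by one product with $A_0+W$.

Assume the event of Lemma 1(a). By Lemma 3, the first summand of $A$ has smallest eigenvalue at least $1/(6M)-2\varepsilon\ge15/\kappa$. Its largest $(2k)$-sparse eigenvalue is at most $14+2k\varepsilon\le15$. Thus $A\succ0$, $L=15$ and $\mu=15/\kappa$.

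**Step 2: stationary points meet the last unit.** On the same event, let $u$ be $\alpha$-stationary. From $\mu\|u\|^2\le u^\top Au=u^\top Aw\le m^2\|u\|_1$ we get $\|u\|_1\le km^2/\mu$. Hence $\varepsilon\|u\|_1\le1/M$.

Let $u'$ be the first $p_0$ entries of $u$, and let $g=\nabla f_0(u')$. On these indices, $g$ is entrywise within $1/M$ of $A(u-w)$. A decoy in $\mathcal B\setminus\mathrm{supp}(u)$ has $[g]_j=-1$, so $15\alpha\tau(u)\ge1/2$. Consequently $\tau(u)\ge1/\nu$ and $\|g\|_\infty\le\nu\tau(u)$.

By (2), a nonzero entry of $u$ outside the first $p_0$ indices would have magnitude at most $2/M<\tau(u)$. So there is none, and $\tau(u')=\tau(u)$. By Lemma 4, $\mathrm{supp}(u)$ meets unit $N$.

**Step 3: the gap.** Put $\eta=\varepsilon\vartheta/(\nu^2p_0^{3/2})$. Fix $j\le p_0$ and condition on everything except $[G]_{jj}$. Then $a=[A]_{jj}$ is Gaussian with standard deviation $2\vartheta/\sqrt{p_0}$. The minimum $\varphi_j$ of $f$ over $k$-sparse vectors vanishing at $j$ does not depend on $a$.

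Call $a$ *bad* if (1) has a minimizer $u^*$ with $|[u^*]_j|\ge1/\nu$ and $f(u^*)\ge\varphi_j-\eta$. Let $a<a'$ both be bad. Evaluating the objective for $a$ at the minimizer for $a'$ gives $\varphi_j-\eta\le\varphi_j-(a'-a)/(2\nu^2)$. So the bad values lie in an interval of length $2\nu^2\eta$. By a union bound, some $j$ has a bad value with probability at most $\varepsilon$.

Let $\mathcal G$ be the event that no value is bad and that the bounds of Lemma 1(a) hold. Then $\mathbb P(\mathcal G)\ge1-2\varepsilon$. On $\mathcal G$, a minimizer $u^*$ is $1$-stationary. By Step 2 it has $k$ entries of magnitude at least $1/\nu$, all among the first $p_0$ indices. Every other support misses one of them, so $\Delta^{-*}\ge\eta$. Also $\Delta^{(0)}\le f(0)\le F$.

The hard distribution is the law of $A$ conditioned on $\mathcal G$. It satisfies (i).

**Step 4: truncating the chain.** Write $A_0=A_{\rm pub}+\sum_{s=1}^SB_s$. Here $A_{\rm pub}$ is the Hessian of $\frac12\|x\|^2+\frac{Rk}2\sum_ir_i^2$, which is deterministic. The matrix $B_s$ is the Hessian of

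$$\frac12\sum_{t\text{ in level }s}\big(\|v_t\|^2+m_tM_ta_t^2-\|x_{(t)}\|^2\big),$$

to which we add $\frac12\sum_t\big((y_t-Ma_t)^2-y_t^2\big)+\frac q2\Lambda_{i+1}^2$ when $s$ is the anchor level of stage $i$. The matrix $A^{(s)}=A_{\rm pub}+B_1+\dots+B_s$ depends only on the placement of levels $1,\dots,s$.

Let $J$, $J'$ and $J''$ be, respectively, the unit coordinates, the sensors and the union of the classes of levels at least $s$. Define

$$\Psi_s(X)=P^5\|X_J\|_F^2+P\|X_{J'}\|_F^2+P^4\|X_{J''}\|_F^2.$$

Let $s\ge2$, and suppose that $X$ has at most $T$ orthonormal columns and is determined by $W$ and the levels below $s$. The pools are disjoint, so the three terms have expectations at most $T$, $qT$ and $T$. Hence

$$\mathbb P(\Psi_s(X)>D)\le\varepsilon. \tag{19}$$

For $s'\ge s$, split $\Delta=A^{(s')}-A^{(s)}$ as $\Delta_1+\Delta_2+\Delta_2^\top$. The matrix $\Delta_2$ comes from the cross terms $-My_ta_t$. It is supported on $J\times J'$ and has norm at most $1$. Because the terms $y_t^2$ cancel, $\Delta_1$ is supported on $(J\cup J'')\times(J\cup J'')$.

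The matrix $\Delta$ is the Hessian of some of the squares in (6), minus a diagonal $0/1$ matrix. By Lemma 3 its entries have magnitude at most $14$. Since $|J\cup J''|\le k^2P$, we get $\|\Delta_1\|\le15k^2P$.

If $\Psi_s(X)\le D$, these bounds give $\|\Delta X\|_F\le17k^2\sqrt{D/P}$ and $\|X^\top\Delta X\|_F\le17k^2D/P^3$. With $\sqrt{p_0}\le kP^{5/2}$ and (18),

$$\Psi_s(X)\le D\ \Longrightarrow\ \|\Delta X\|_F+\sqrt{p_0}\,\|X^\top\Delta X\|_F\le\gamma. \tag{20}$$

**Step 5: one level per round.** By averaging over its random seed, we may assume that the algorithm is deterministic. By Step 1, we may assume that it queries $A_0+W$. We do not condition on $\mathcal G$ yet.

Let $\mathbb P^s_{s'}$ be the joint law of the placement and the first $s$ rounds when the oracle is $A^{(s')}+W$. We claim that

$$\mathrm{TV}\big(\mathbb P^s_{s'},\mathbb P^s_{s+1}\big)\le2s\varepsilon\qquad\text{for all }s+1\le s'\le S. \tag{21}$$

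This is trivial for $s=0$. For $s\ge1$, the queries $X$ of the first $s$ rounds are determined by the first $s-1$ rounds. Under $\mathbb P^{s-1}_s$, inequality (19) shows that $\Psi_{s+1}(X)>D$ has probability at most $\varepsilon$. By induction, its probability under $\mathbb P^{s-1}_{s+1}$ is at most $(2s-1)\varepsilon$.

For each placement, apply Lemma 1(b) to the first $s$ rounds, with $A'=A^{(s+1)}$ and $\Delta=A^{(s')}-A^{(s+1)}$. The lemma applies to runs with fewer than $T$ queries as well, since (8) is inherited by initial segments. Using (20) and averaging over the placement proves (21).

Now let the algorithm use at most $S-2$ rounds. With oracle $A^{(S-1)}+W$, its output is independent of the coordinates of unit $N$. A support of size at most $k$ then meets that unit with probability at most $k/P^5$. By (21) and Step 2, the success probability on the hard distribution is at most

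$$\frac{2S\varepsilon+k/P^5}{1-2\varepsilon}\le\frac1k.$$

Finally, (5) gives $S-2\ge n\ell\ge c_\alpha k\kappa$ with $c_\alpha=1/(105\cdot256\,m^{24})$. ■

## Appendix C. Proofs of the Results in Section 4

### C.1. Proof of Proposition 7

The method needs $Aw$ and one new column of $A$ per step. At an iterate $u$, the gradient $g=A(u-w)$ vanishes on $\mathrm{supp}(u)$. Let $\Gamma=\|g\|_\infty$.

If a step is taken, then $\Gamma>\alpha L\tau(u)$. Set the new entry to $-[g]_j/L$ and the dropped entry, if there is one, to zero. This changes $f$ by at most $-\Gamma^2/(2L)+L\tau(u)^2/2$. The step therefore decreases $f$ by at least $(1-\alpha^{-2})\Gamma^2/(2L)$.

Restricted strong convexity and $\langle g,u\rangle=0$ give

$$f(u)-f(u^*)\le\Phi(\Gamma):=\sum_{j\in\mathrm{supp}(u^*)}\Big(\Gamma\,|[u^*]_j|-\frac\mu2[u^*]_j^2\Big)_+.$$

If $u^*=0$, no step is taken. Otherwise $\Phi$ has an increasing inverse on $(0,\infty)$, and

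$$\int_0^\infty\frac{dx}{\Phi^{-1}(x)^2}=\sum_{j\in\mathrm{supp}(u^*)}|[u^*]_j|\int_{\mu|[u^*]_j|/2}^\infty\frac{dy}{y^2}\le\frac{2k}\mu.$$

During one step, $f(u)-f(u^*)$ crosses an interval on which $\Phi^{-1}\le\Gamma$. That interval contributes at least $(1-\alpha^{-2})/(2L)$ to the integral. The intervals of different steps are disjoint, so there are at most $4k\kappa/(1-\alpha^{-2})$ steps. ■

### C.2. Proof of Proposition 8

After the initial product, each iteration uses the single product $A(u^+-w)$. Every iteration but the last divides $f$ by more than $1+\sqrt\rho/18\ge e^{\sqrt\rho/19}$. This gives the bound on the number of products.

Consider the last iteration, with $g=A(u-w)$ and $z=u-g/(2L)$. From $\|u^+-z\|\le\|u-z\|$ and restricted smoothness,

$$L\|u^+-u\|^2\le2\big(f(u)-f(u^+)\big)\le\frac{\sqrt\rho}{18}\|u^+-w\|_A^2. \tag{22}$$

Lemma 1 of Liu and Barber (2020) states that, for every $z$ and every $\bar k$-sparse $\bar w$,

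$$\langle\bar w-\mathcal H_k(z),\,z-\mathcal H_k(z)\rangle\le\frac{\sqrt\rho}2\|\bar w-\mathcal H_k(z)\|^2.$$

Put $e=u^+-\bar w$. The lemma gives $\langle g,e\rangle\le L\sqrt\rho\|e\|^2+2L\|u^+-u\|\|e\|$. Both $e$ and $u^+-u$ are $(2k)$-sparse, so $\langle A(u^+-u),e\rangle\le L\|u^+-u\|\|e\|$. Adding the two, and using $3xy\le\frac{\sqrt\rho}4y^2+\frac9{\sqrt\rho}x^2$ and (22),

$$2\langle A(u^+-w),e\rangle\le\frac52\kappa\sqrt\rho\,\|e\|_A^2+\|u^+-w\|_A^2.$$

The left side equals $\|u^+-w\|_A^2+\|e\|_A^2-\|w-\bar w\|_A^2$. Hence

$$\Big(1-\frac52\kappa\sqrt\rho\Big)\|e\|_A^2\le\|w-\bar w\|_A^2.$$

The claim follows because $\kappa\sqrt\rho\le12^{-1/2}$, and $(1-\frac52x)(1+9x)\ge1$ for $0\le x\le12^{-1/2}$. ■
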